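# Least Overshoot in Output Feedback Regulation of Feedforward Nonlinear Systems: The Price of an Unknown Growth Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**—This article asks how much transient performance is lost when the growth rate of a feedforward nonlinear system is unknown. The systems have order $n$, only the first state is measured, and the time-varying uncertainties obey a linear growth bound with rate $\theta$. The overshoot is the worst-case ratio of the peak output to the norm of the initial state. Its least value is of order $\theta^{n-1}$ when $\theta$ is known. When $\theta$ is unknown and $n\ge4$, we prove that the overshoot of every deterministic causal output feedback outgrows every power of $\theta$. A logic-based switching (LBS) gain with scheduled pauses guarantees the overshoot
$$\theta^{(\lfloor n/2\rfloor+o(1))\ln\ln\theta/\ln\ln\ln\theta},$$
and no such feedback improves the constant $\lfloor n/2\rfloor$ for all large $\theta$. In the same sense, we determine the least overshoot compatible with an exponential decay rate of order $\theta^{-\alpha}$, for every $\alpha\ge1$. For $n=2$ and $n=3$, polynomial overshoot is possible, with infimal exponents $1$ and $3$. Finally, for $n\ge3$, regulation for all $\theta$ is shown to exclude a linear bound on the peak state in terms of a disturbance norm.

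**Index Terms**—Feedforward nonlinear systems, output feedback, logic-based switching gain, overshoot, limits of adaptive control.

## I. Introduction

Feedforward nonlinear systems are chains of integrators in which each equation is perturbed by terms bounded by the input and by the states nearer to the input. Their global regulation is usually achieved by saturation and forwarding designs [2], [3], or by gain scaling [4], [5]. Gain scaling is well suited to output feedback, because a single parameter slows down both a linear observer and a linear control law.

If the growth rate of the perturbations is unknown, this parameter has to be tuned online. Dynamic gains were developed for this purpose in [4], [6], [7]. Fan, Zhang, Feng, and Li [1] introduced an LBS gain that also tolerates input-output-dependent rates. They postpone the switches by a speed-regulating function and recommend slowly increasing gains, and their simulations show smaller peaks together with faster convergence. The theorems in [1] guarantee boundedness and convergence, but quantify neither the peak nor the speed.

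Low-gain designs are known to produce slow peaking [8], so some overshoot is expected even with a known rate. This leaves two questions. (i) *How much additional overshoot is unavoidable because the growth rate is unknown?* (ii) *Can a switching mechanism give the least overshoot and fast convergence at the same time?*

For unknown linear time-invariant plants, switching control can provide exponential Lyapunov stability [9], [10]. Limits on adaptive control have been obtained mainly in discrete time. They concern finite $\ell_2$ gain [11], transient costs exponential in the dimension [12], the minimax peak of a scalar plant [13], and critical growth exponents [14]. To our knowledge, neither question above has been studied for feedforward systems. We answer both, with the following contributions.

- ***In terms of performance limits:*** For $n\ge4$ and time-varying uncertainties of linear growth, no deterministic causal output feedback has an overshoot polynomial in the unknown rate. We find the sharp leading term of the logarithm of the overshoot, in the upper-limit sense, with or without a prescribed decay rate. A faster decay rate has a strictly higher price.

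- ***In terms of control approach:*** These limits are attained by the observer and control law of [1] under a new switching mechanism. Its thresholds are proportional to recorded input-output data, and it pauses until scheduled moments. It yields a global exponential estimate that is linear in the initial state, with at most $\log_2\theta+O(1)$ gain switches.

- ***In terms of system model:*** For small initial states, the same limits hold for the input-output-dependent rates of [1], provided the input factor is at least one. We also find the infimal exponents for orders two and three, and an obstruction to linear disturbance gains for $n\ge3$.

Section II states the problem and collects the basic estimates. Section III contains the design and the matching bounds. Section IV treats the extensions, Section V gives examples and comparisons, and Section VI concludes.

## II. Preliminaries and Problem Formulation

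### A. Problem Formulation

For $n\ge2$, we study the system
$$
\dot x_i=x_{i+1}+f_i(t,x,u),\quad i=1,\dots,n-1,\qquad \dot x_n=u,\qquad y=x_1. \tag{1}
$$
The unknown functions $f_i$ are piecewise continuous in $t$ and continuous in $(x,u)$.

**Assumption 1.** For an unknown constant $\theta\ge1$,
$$
|f_i(t,x,u)|\le\theta\Big(\sum_{j=i+2}^{n}|x_j|+|u|\Big),\qquad i=1,\dots,n-1. \tag{2}
$$

The set of plants satisfying (2) is denoted by $\mathcal F_\theta$.

A *controller* is a deterministic rule that determines a piecewise continuous input on $[0,t)$ from the output on $[0,t]$. It may be nonlinear and time-varying, and it may have infinite memory. It does not know $f$, $\theta$, or $x(0)$. We require that closed-loop solutions exist from every initial state, and that each solution on a compact interval extends to $[0,\infty)$. Solutions need not be unique, and all estimates refer to all of them.

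**Definition 1.** Let $P:[1,\infty)\to[1,\infty)$ and $1\le\alpha\le\infty$. A controller *achieves* $(P,\alpha)$ if there is a constant $\nu>0$ such that
$$
|y(t)|\le P(\theta)\,e^{-\nu t/\theta^{\alpha}}\|x(0)\|,\qquad t\ge0, \tag{3}
$$
for all $\theta\ge1$, all $f\in\mathcal F_\theta$, and all $x(0)$. For $\alpha=\infty$ the exponential factor is omitted, so that only the overshoot is constrained.

Throughout, $e_i$ is the $i$th unit vector, $s_+=\max\{s,0\}$, and
$$
k=\lfloor n/2\rfloor,\qquad (\mathcal I\phi)(t)=\int_0^t\phi(s)\,ds,\qquad U=\mathcal I|u|.
$$

### B. Gain Scaling Estimates

Let $\Delta$ be the upper shift matrix. Fix $a,b\in\mathbb R^n$ such that $A=\Delta-ae_1^{\mathrm T}$ and $B=\Delta-e_nb^{\mathrm T}$ are Hurwitz. The letter $C$ denotes positive constants that depend only on $n,a,b$ and may change from line to line.

For a gain $r\ge1$, the observer and control law of [1] are
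$$
\begin{aligned}
\dot{\hat x}_i&=\hat x_{i+1}+a_ir^{-i}(y-\hat x_1),\quad i<n,\\
\dot{\hat x}_n&=u+a_nr^{-n}(y-\hat x_1),\qquad u=-\sum_{i=1}^n b_ir^{\,i-n-1}\hat x_i .
\end{aligned}\tag{4}
$$
Put $z_i=r^{i-1}x_i$ and $v=r^nu$, so that $\|x\|\le\|z\|\le r^{n-1}\|x\|$. For any input, (1) and (2) give
$$
r\dot z=\Delta z+e_nv+F,\qquad F_n=0,\qquad |F_i|\le\frac\theta r\Big(\sum_{j=i+2}^n|z_j|+|v|\Big). \tag{5}
$$

The first lemma holds even when the gain is much too small.

**Lemma 1.** For every input, every $r\ge1$, and $0\le t\le r$,
$$
\|z(t)\|\le C\max\{1,\theta/r\}^k\,r^{n-1}\big(\|x(0)\|+U(t)\big).
$$

*Proof.* Let $\Lambda=\max\{1,\theta/r\}$, $S=r^{n-1}(\|x(0)\|+U(t))$, and $Z_i=\max_{[0,t]}|z_i|$. Integrating (5) gives $Z_n\le S$ and
$$
Z_i\le Z_{i+1}+\Lambda\Big(S+\sum_{j\ge i+2}Z_j\Big),\qquad i<n.
$$
Downward induction yields $Z_i\le C\Lambda^{\lceil(n-i)/2\rceil}S$. Finally, $\lceil(n-1)/2\rceil=k$. ∎

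The second lemma concerns sufficiently large gains. Part (ii) is the usual gain scaling estimate, and parts (i) and (iii) are input-output-to-state estimates in the spirit of [15].

**Lemma 2.** There are $\epsilon\in(0,1/4]$, $\lambda\in(0,1]$, and $K\ge1$, depending only on $n,a,b$, such that the following statements hold whenever $\theta\le\epsilon r$.

(i) For every input and $t\ge r$,
$$
\|z(t)\|\le K\Big(\max_{[t-r,t]}|y|+r^{n-1}\int_{t-r}^t|u|\,ds\Big).
$$

(ii) If (4) is applied from a moment $t_0$ with $\hat x(t_0)=0$, then
$$
\|z(t)\|+|v(t)|\le Ke^{-\lambda(t-t_0)/r}\|z(t_0)\|.
$$

(iii) For every input, if $|y|\le Y$ on $[0,t]$ outside a set of measure at most $6r$, then
$$
\|z(t)\|\le K\big(Y+r^{n-1}(\|x(0)\|+U(t))\big).
$$

*Proof.* By (5), $\|F\|\le n\epsilon(\|z\|+|v|)$. The constants $C$ below are independent of $\epsilon\le1/4$.

(i) Let $Z$ and $Y$ be the maxima of $\|z\|$ and $|y|$ on $[t-r,t]$, and let $S=r^{-1}\int_{t-r}^t|v|\,ds$. Variation of constants gives
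$$
\|z(s)-e^{\Delta(s-t)/r}z(t)\|\le C(S+\epsilon Z),\qquad s\in[t-r,t].
$$
The map $\zeta\mapsto\max_{-1\le s\le0}|e_1^{\mathrm T}e^{\Delta s}\zeta|$ is a norm on $\mathbb R^n$. Hence $\|z(t)\|\le C(Y+S+\epsilon Z)$, and then $Z\le C(Y+S+\epsilon Z)$. For small $\epsilon$, the last term is absorbed on the left.

(ii) Put $\hat z_i=r^{i-1}\hat x_i$ and $\xi=(\hat z,z-\hat z)$. Then $v=-b^{\mathrm T}\hat z$ and
$$
r\dot\xi=\begin{bmatrix}B&ae_1^{\mathrm T}\\0&A\end{bmatrix}\xi+\begin{bmatrix}0\\F\end{bmatrix},\qquad \|F\|\le C\epsilon\|\xi\|.
$$
The matrix is Hurwitz. For small $\epsilon$, a quadratic Lyapunov function gives the claim.

(iii) Let $A^{\mathrm T}Q+QA=-I$ and $V=(z^{\mathrm T}Qz)^{1/2}$. Since $r\dot z=Az+ay+e_nv+F$, for small $\epsilon$ we have $r\dot V\le-cV+C(|y|+|v|)$ almost everywhere, with $c>0$ depending only on $A$. On the exceptional set $E$, use $|y|\le CV$. Thus
$$
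r\dot V\le(-c+C\mathbf 1_E)V+C(Y+|v|).
$$
Since $E$ has measure at most $6r$, Gronwall's inequality completes the proof. ∎

### C. Benchmark With a Known Growth Rate

**Lemma 3.** If $\theta$ is known, a static gain guarantees
$$
\|x(t)\|+|u(t)|\le C\theta^{n-1}e^{-\lambda\epsilon t/\theta}\|x(0)\|.
$$
Conversely, even a controller designed for the given $\theta$ has overshoot at least $\theta^{n-1}/(2(n-2)!)$ on $\mathcal F_\theta$.

*Proof.* The first claim is Lemma 2(ii) with $r=\theta/\epsilon$.

For the converse with $n\ge3$, take $x(0)=e_n$, $g(t)=-(\theta-t)_+$, $f_{n-1}=gu$, $f_{n-2}=-gx_n$, and all other $f_i=0$. On $[0,\theta]$, the quantity $\dot x_{n-2}=x_{n-1}-gx_n$ is constant and equals $\theta$, whatever the input. Hence $y(\theta)=\theta^{n-1}/(n-2)!$.

For $n=2$, take $x(0)=e_2$ and $f_1=\theta|u|$, so that $y=\mathcal Ix_2+\theta U$. If $x_2>1/2$ forever, then $y$ is unbounded. Otherwise $y\ge\theta/2$ when $x_2$ first reaches $1/2$. ∎

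## III. Switching Adaptive Output Feedback Control With Least Overshoot

### A. Design of Switching Mechanism

Lemma 2(i) bounds the state only after the output has been observed for $r$ time units. The mechanism therefore pauses whenever the next gain exceeds the elapsed time. The moments at which pauses may end are the design freedom.

(I) *Initialization:*

- Choose a *schedule* $1\le\rho_1<\rho_2<\cdots$ with $\rho_j\to\infty$. Put $r_m=2^{m-1}$, $s_0=0$, and $m=1$.
- Apply $u=0$ until $t_1$, the first $\rho_j$ such that $y\not\equiv0$ on $[0,\rho_j]$. This is the initial pause.

(II) *Switching Logic (stage $m$):*

- At $t_m$, reset $\hat x=0$ and compute
$$
\omega_m=2K^2\Big(\max_{W_m}|y|+r_m^{n-1}\int_{W_m}|u|\,ds\Big),\qquad W_m=[(s_{m-1}-r_m)_+,\,t_m]. \tag{6}
$$
- Apply (4) with $r=r_m$ until the first moment $s_m\le\infty$ at which
$$
|y(t)|+r_m^n|u(t)|\ge\omega_me^{-\lambda(t-t_m)/r_m}. \tag{7}
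$$
- If $r_{m+1}\le s_m<\infty$, set $t_{m+1}=s_m$. If $s_m<r_{m+1}$, pause with $u=0$ until $t_{m+1}=\min\{\rho_j:\rho_j\ge r_{m+1}\}$. Then begin stage $m+1$.

**Remark 1.** Discarding a candidate controller when it fails a decay test goes back at least to [9], and postponing switches to improve transients is proposed in [1]. The new element is the schedule and its optimal choice. The controller uses a clock and stores past values of $y$ and $u$.

### B. Upper Bound

Define
$$
\bar\rho(\theta)=\min\{\rho_j:\rho_j\ge2\theta/\epsilon\},\qquad
\Pi(\theta)=\prod_{j\ge1}\max\{1,\theta/\rho_j\}^k .
$$

**Theorem 1.** Consider system (1) under Assumption 1, with any schedule. The controller (4), (6), (7) switches its gain at most $\log_2(2\theta/\epsilon)$ times. With $c=\lambda\epsilon/4$ and $\bar\rho=\bar\rho(\theta)$, every solution satisfies
$$
\|x(t)\|+|u(t)|\le\bar\rho^{\,C}\,\Pi(\theta)\,e^{-c(t-\bar\rho)_+/\theta}\|x(0)\|,\qquad t\ge0. \tag{8}
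$$

*Proof.* *Step 1: Finite switching.* Suppose first that $y\equiv0$ on $[0,\bar\rho]$. Then $u=0$ there, and Lemma 2(i) with $r=\bar\rho$ gives $x(\bar\rho)=0$. Since $\|\dot x\|\le C\theta\|x\|$ while $u=0$, the solution vanishes identically. We may therefore assume $t_1\le\bar\rho$.

We have $\omega_1>0$. If $\omega_m>0$, then $s_m>t_m$, because $u(t_m)=0$ and $|y(t_m)|\le\omega_m/2$. If also $s_m<\infty$, then (7) shows that $y(s_m)\ne0$ or $u(s_m^-)\ne0$, so $\omega_{m+1}>0$. Thus the moments $t_m$ strictly increase. By construction, $t_m\ge r_m$ and $W_m\supset[t_m-r_m,t_m]$.

Let $N$ be the least index with $r_N\ge\theta/\epsilon$, so that $r_N<2\theta/\epsilon\le\bar\rho$. If stage $N$ is reached, parts (i) and (ii) of Lemma 2 give
$$
|y|+r_N^n|u|\le\tfrac12\omega_Ne^{-\lambda(t-t_N)/r_N},
$$
and this stage never ends. Hence there are at most $N$ stages, and every pause ends by $\bar\rho$. The closed loop has linear growth in each stage and each pause, so solutions exist and extend to $[0,\infty)$.

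*Step 2: The cost of a stage.* Put $\mu=\lambda/(2r_N)\ge c/\theta$ and $w(t)=e^{\mu(t-\bar\rho)_+}$. Then $w(t)\le e^{\mu(t-s)}w(s)$ for $s\le t$. Define
$$
M_m(t)=\sup_{[0,t]}w|y|+r_m^{n-1}\Big(\|x(0)\|+\int_0^tw|u|\,ds\Big),
$$
and note that $M_m\le M_{m+1}\le2^{n-1}M_m$.

If a pause precedes stage $m$, then $w=1$ on $W_m$. Otherwise $W_m$ has length $r_m\le r_N$, so $w(t_m)\le e^{1/2}w(s)$ on $W_m$. In both cases, $w(t_m)\omega_m\le CM_m(t_m)$. Since (7) fails on $[t_m,s_m)$, we have there
$$
w(t)\big(|y|+r_m^n|u|\big)\le CM_m(t_m)\,e^{-\lambda(t-t_m)/(2r_m)}. \tag{9}
$$
Taking the supremum and integrating gives, also when $s_m=\infty$,
$$
M_m(s_m)\le CM_m(t_m). \tag{10}
$$

*Step 3: The cost of a pause.* Write $\Lambda_j=\max\{1,\theta/\rho_j\}$. If $t_1=\rho_j$, Lemma 1 with $r=\rho_j$ gives
$$
M_1(t_1)\le C\Lambda_j^k\rho_j^{n-1}\|x(0)\|. \tag{11}
$$
If a later pause ends at $t_m=\rho_j$, then $j\ge2$, $\rho_{j-1}<r_m$, and $U(t_m)=U(s_{m-1})$. The same lemma gives
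$$
M_m(t_m)\le C\Lambda_j^k(\rho_j/\rho_{j-1})^{n-1}M_m(s_{m-1}). \tag{12}
$$
Each $\rho_j$ ends at most one pause. Multiplying (10)–(12) over the stages and telescoping the ratios, we obtain
$$
M_N(\infty)\le C^N\bar\rho^{\,n-1}\Pi(\theta)\|x(0)\|.
$$

*Step 4: The state and the input.* By (9), $w|u|\le CM_N(\infty)$. We also have $w\|x\|\le CM_N(\infty)$. For $t\le r_N$ this follows from Lemma 1, and for $t\ge r_N$ from Lemma 2(i), both with $r=r_N$. Since $2^{N-1}\le\bar\rho$ and $\bar\rho\ge2$, all constant factors, including $C^N$, are bounded by a fixed power of $\bar\rho$. This proves (8). ∎

### C. Lower Bound

A product like $\Pi(\theta)$ is forced on every controller, for the following reason. A plant with a moderate rate can hide a large initial state for a while and then reveal it, and the controller must react in time. A plant with a much larger rate can store this reaction in its unmeasured states. It can then imitate a second moderate plant with a still larger initial state, and so on.

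The proof builds the plant in response to the controller, as is customary in adversarial lower bounds such as [12].

**Theorem 2.** Let $n\ge4$. Suppose that a controller has the following property: for each $\vartheta\ge1$ there is $T(\vartheta)\ge\vartheta$ such that all solutions for plants in $\mathcal F_\vartheta$ satisfy
$$
|y(T(\vartheta))|\le\tfrac18T(\vartheta)^2\|x(0)\|. \tag{13}
$$
Define $\sigma_1=1$ and $\sigma_{m+1}=2T(2\sigma_m)$. Then, for every $\theta\ge n!\,\sigma_3$ and $\delta>0$, some plant in $\mathcal F_\theta$ has a closed-loop solution with $x(0)=\delta e_3$ and
$$
\sup_{t\ge0}|y(t)|\ge\delta\prod_{m\ge3}\max\Big\{1,\frac{\theta}{n!\,\sigma_m}\Big\}^k. \tag{14}
$$

*Proof.* Write $T_m=T(2\sigma_m)$, so that $T_m\ge2\sigma_m$ and $\sigma_{m+1}=2T_m$. Let $N\ge2$ be the largest index with $\sigma_{N+1}\le\theta/n!$. Set
$$
R_1=\delta,\qquad R_m=\Big(\frac{\theta}{n!\,\sigma_{m+1}}\Big)^kR_{m-1},\quad 2\le m\le N.
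$$
These numbers are nondecreasing, and $R_N$ is the right-hand side of (14).

*Step 1: A sequence of forced reactions.* We construct an output $y$, the controller's response $u$, and a positive step function $R(t)$ such that
$$
y(0)=0,\qquad \dot y=R(t)\,t+\mathcal I^{n-1}u, \tag{15}
$$
and, for $1\le m\le N$,
$$
R(t)\le R_m\ \text{ for } t<\sigma_{m+1},\qquad U(T_m)\ge\tfrac14R_mT_m^{3-n}. \tag{16}
$$

In round $1$, take a closed-loop solution for $f=0$ and $x(0)=R_1e_3$. It satisfies (15) with $R\equiv R_1$. For $m=2,\dots,N$, round $m$ changes the construction only from $\sigma_m$ onward.

If $U(\sigma_m)>\frac12R_m\sigma_m^{3-n}$, we change nothing, and (16) holds for this $m$. Otherwise,
$$
R_m+\mathcal I^{n-2}u\ge R_m-\sigma_m^{n-3}U(\sigma_m)\ge R_m/2\quad\text{on }[0,\sigma_m].
$$
Consider the plant whose only nonzero perturbation is $f_1=d_m(t)x_3$, where
$$
d_m(t)=\frac{(R(t)-R_m)\,t}{R_m+(\mathcal I^{n-2}u)(t)}\quad(t<\sigma_m),\qquad d_m(t)=0\quad(t\ge\sigma_m).
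$$
It belongs to $\mathcal F_{2\sigma_m}$. From $x(0)=R_me_3$, it has $x_3=R_m+\mathcal I^{n-2}u$ and $x_2=R_mt+\mathcal I^{n-1}u$. It therefore reproduces (15) on $[0,\sigma_m]$, and by causality this is a closed-loop solution. Extend it to $[0,\infty)$ and replace $(y,u)$ by the extension. Then (15) holds with $R(t)=R_m$ for $t\ge\sigma_m$.

In this case, and also in round $1$, (13) and (15) imply
$$
\tfrac18R_mT_m^2\ge y(T_m)\ge\tfrac12R_m(T_m^2-\sigma_m^2)-T_m^{n-1}U(T_m).
$$
Since $\sigma_m\le T_m/2$, this gives (16). Later rounds do not affect it, because $T_m<\sigma_{m+1}$.

*Step 2: A plant that stores the reactions.* Take $x(0)=\delta e_3$ and
$$
f_{n-1}=\theta|u|,\qquad f_i=\theta x_{i+2}\ \ (3\le i\le n-3),\qquad f_1=d(t)x_3, \tag{17}
$$
with all other $f_i=0$. The states $x_2,\dots,x_n$ do not depend on $d$, which is chosen in Step 3.

For any input and $t\le\theta/2$, we have $|x_n|\le U$ and $|\mathcal Ix_n|\le\theta U/2$. Hence
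$$
\tfrac12\theta U\le x_{n-1}-x_{n-1}(0)\le\tfrac32\theta U. \tag{18}
$$
If $n\ge5$, it follows successively that $x_{n-2},\dots,x_3$ are nonnegative and nondecreasing. By induction, $x_{n-1-2l}-x_{n-1-2l}(0)\ge\frac12\theta^{l+1}\mathcal I^lU$ whenever $n-1-2l\ge3$. For $l=k-2$, this estimates $x_3$ if $n$ is even and $x_4$ if $n$ is odd. In the odd case we integrate once more. With $h=n-2-k$, both cases give
$$
x_3\ge\delta+\tfrac12\theta^{k-1}\mathcal I^hU\quad\text{on }[0,\theta/2]. \tag{19}
$$
Moreover, $x_3(s)\le3x_3(t)$ for $s\le t\le\theta/2$. This follows from monotonicity if $n\ge5$, and from (18) if $n=4$. Since $x_2=\mathcal Ix_3$,
$$
0\le x_2\le3t\,x_3\le\tfrac12\theta x_3\quad\text{on }[0,\theta/6]. \tag{20}
$$

*Step 3: This plant reproduces the whole output.* Apply the input of Step 1 on $[0,\sigma_{N+1})\subset[0,\theta/6]$. Since $U$ is nondecreasing, (16) gives
$$
(\mathcal I^hU)(t)\ge\frac{T_m^h}{h!}U(T_m)\ge\frac{R_mT_m^{1-k}}{4\,h!},\qquad t\ge\sigma_{m+1},\quad 1\le m\le N. \tag{21}
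$$
We estimate the two terms of (15). As $k\ge2$ and $t\le\theta/6$,
$$
|\mathcal I^{n-1}u|\le\mathcal I^k\mathcal I^hU\le t^k\,\mathcal I^hU\le\tfrac18\theta^k\mathcal I^hU .
$$
For $t<\sigma_2$, we have $R(t)t\le\theta\delta/2$. For $t\in[\sigma_m,\sigma_{m+1})$ with $2\le m\le N$, use (21) with index $m-1$ and $T_{m-1}\le\sigma_{m+1}$ to obtain
$$
R(t)t\le R_m\sigma_{m+1}=\frac{\theta^k\sigma_{m+1}^{1-k}R_{m-1}}{(n!)^k}\le\frac{4\,h!}{(n!)^k}\theta^k\mathcal I^hU\le\tfrac18\theta^k\mathcal I^hU .
$$
By (19), the output of Step 1 therefore satisfies $|\dot y|\le\frac12\theta x_3$.

Define $d=(\dot y-x_2)/x_3$ on $[0,\sigma_{N+1})$, and $d=0$ afterward. This function of time is piecewise continuous, and $|d|\le\theta$ by (20). So the plant (17) lies in $\mathcal F_\theta$ and has $x_1=y$ on $[0,\sigma_{N+1}]$. By causality, we have obtained a closed-loop solution, which we extend to $[0,\infty)$.

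*Step 4: The peak.* Estimates (19) and (21) hold for any continuation of the input. On $[\theta/6,\theta/2]$ we have $d=0$, so
$$
\ddot y=x_3\ge\frac{(\theta/T_N)^{k-1}R_N}{8\,h!}\ge\frac{R_N}{8\,h!}.
$$
Consequently,
$$
4\sup|y|\ge y(\theta/2)-2y(\theta/3)+y(\theta/6)\ge\frac{\theta^2R_N}{288\,h!}.
$$
Since $\theta\ge n!\,\sigma_3\ge16\,n!$, the last expression is at least $4R_N$. This proves (14). ∎

### D. Main Results

With $\ell=\ln\theta$, define for large $\theta$
$$
\Phi_1(\theta)=\frac{k\,\ell^2}{4\ln\ell},\qquad
\Phi_\alpha(\theta)=\frac{k\,\ell\ln\ell}{\ln\alpha}\ \ (1<\alpha<\infty),\qquad
\Phi_\infty(\theta)=\frac{k\,\ell\ln\ell}{\ln\ln\ell}.
$$
The corresponding schedules are $\rho_j=e^{\ell_j}$, where $\ell_1=3$ and
$$
\ell_{j+1}=\begin{cases}\ell_j+2\ln(\ell_j/\ln\ell_j),&\alpha=1,\\ \alpha\,\ell_j,&1<\alpha<\infty,\\ \ell_j\ln\ell_j/(\ln\ln\ell_j)^2,&\alpha=\infty.\end{cases} \tag{22}
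$$

**Theorem 3.** Consider system (1) under Assumption 1, with $n\ge4$ and $1\le\alpha\le\infty$.

(i) The controller (4), (6), (7) with schedule (22) globally regulates the system and achieves $(P,\alpha)$ with
$$
\ln P(\theta)\le(1+o(1))\,\Phi_\alpha(\theta)\qquad(\theta\to\infty).
$$
For this controller, (3) holds with $\|x(t)\|+|u(t)|$ in place of $|y(t)|$.

(ii) If any controller achieves $(P,\alpha)$, then
$$
\lim_{\theta\to\infty}\frac{\ln P(\theta)}{\ln\theta}=\infty
\qquad\text{and}\qquad
\limsup_{\theta\to\infty}\frac{\ln P(\theta)}{\Phi_\alpha(\theta)}\ge1 .
$$

*Proof.* *Step 1: A counting estimate.* Let
$$
G_1(s)=\frac{s}{2\ln s},\qquad G_\alpha(s)=\frac{\ln s}{\ln\alpha},\qquad G_\infty(s)=\frac{\ln s}{\ln\ln s}.
$$
These functions are eventually increasing, and $k\int_3^\ell G_\alpha(s)\,ds\sim\Phi_\alpha(\theta)$. By the mean value theorem, $G_\alpha(s')-G_\alpha(s)\to1$ as $s\to\infty$ if, in the three respective cases,
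$$
s'=s+(2+o(1))\ln s,\qquad s'=(\alpha+o(1))s,\qquad s'=s(\ln s)^{1+o(1)}. \tag{23}
$$
For any positive increasing sequence $\ell_j\to\infty$, let $\mathcal N(s)$ count its terms up to $s$. Then $\sum_j(\ell-\ell_j)_+=\int_0^\ell\mathcal N(s)\,ds$. If the increments $G_\alpha(\ell_{j+1})-G_\alpha(\ell_j)$ tend to $1$, then $G_\alpha(\ell_j)\sim j$ and $\mathcal N\sim G_\alpha$. Hence
$$
k\sum_j(\ell-\ell_j)_+\sim\Phi_\alpha(\theta). \tag{24}
$$
If the increments merely have upper limit at most $1$, then $\mathcal N\ge(1-o(1))G_\alpha$. The left-hand side of (24) is then at least $(1-o(1))\Phi_\alpha(\theta)$.

*Step 2: Proof of (i).* The sequences (22) increase to infinity and satisfy (23). Thus $\ln\Pi\sim\Phi_\alpha$ by (24).

For large $\theta$, the term of the schedule preceding $\bar\rho$ is below $2\theta/\epsilon$. The recursions (22) therefore give, respectively,
$$
\bar\rho=O\Big(\frac{\theta\,\ell^2}{(\ln\ell)^2}\Big),\qquad \bar\rho=O(\theta^\alpha),\qquad \ln\bar\rho=O\Big(\frac{\ell\ln\ell}{(\ln\ln\ell)^2}\Big).
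$$
In all cases $\ln\bar\rho=o(\Phi_\alpha)$, and for finite $\alpha$ also $\bar\rho/\theta^\alpha=o(\Phi_\alpha)$. For $\alpha=\infty$, the claim now follows from (8). For finite $\alpha$, it follows from (8) and
$$
e^{-c(t-\bar\rho)_+/\theta}\le e^{c\bar\rho/\theta^\alpha}e^{-ct/\theta^\alpha}.
$$

*Step 3: Proof of (ii).* For every $\alpha$, (3) implies (13) with
$$
T(\vartheta)=\max\{\vartheta,\sqrt{8P(\vartheta)}\}. \tag{25}
$$
The resulting sequence $\sigma_m$ does not depend on $\theta$. Keeping any $J$ factors in (14) gives $\liminf\ln P(\theta)/\ln\theta\ge kJ$. As $J$ is arbitrary, the first assertion follows.

For the second, we may assume that $\ln P\le2\Phi_\alpha$ for all large $\theta$, since otherwise there is nothing to prove. If $\alpha=\infty$, use (25). If $\alpha<\infty$, use instead
$$
T(\vartheta)=\max\{3\vartheta,\ \nu^{-1}\vartheta^\alpha\ln P(\vartheta)\},
$$
for which $|y(T)|\le\|x(0)\|\le T^2\|x(0)\|/8$. With $\ell'_m=\ln\sigma_m$, we obtain for large $m$
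$$
\ell'_{m+1}\le\alpha\ell'_m+2\ln\ell'_m\quad(\alpha<\infty),\qquad \ell'_{m+1}\le\ell'_m\ln\ell'_m\quad(\alpha=\infty).
$$
By (23) and monotonicity, the increments of $G_\alpha(\ell'_m)$ have upper limit at most $1$. Theorem 2 and Step 1 then give
$$
\ln P(\theta)\ge k\sum_{m\ge3}\big(\ln(\theta/n!)-\ell'_m\big)_+\ge(1-o(1))\,\Phi_\alpha(\theta/n!).
$$
Since $\Phi_\alpha(\theta/n!)\sim\Phi_\alpha(\theta)$, the proof is complete. ∎

**Remark 2.** Theorem 3 answers question (ii) in the negative. The decay rate of order $1/\theta$ in Lemma 3 can be retained in (3) without knowing $\theta$. Its price $\Phi_1$, however, is of larger order than the least price $\Phi_\infty$.

**Remark 3.** The upper limit in Theorem 3(ii) cannot be replaced by a lower limit. At $\theta=\epsilon\rho_j/2$, estimate (8) gives $\ln P(\theta)=O(j\ln\theta)$. A very sparse schedule therefore does better at isolated rates, at the expense of the rates between them.

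**Remark 4.** The superpolynomial price is due to partial measurement. If $x$ is measured, omit all pauses, take $\omega_m=2K\|z(t_m)\|$, and monitor $\|z\|+|v|$ in (7). Each switch then multiplies the threshold by at most $2^nK$, and Lemma 2(ii) allows only $\log_2\theta+O(1)$ switches. The overshoot is thus polynomial in $\theta$.

## IV. Discussion on System Model and Disturbance Tolerance

### A. Input-Output-Dependent Growth Rates

Fix $p\in[0,1/n)$ and a continuous function $\gamma\ge1$. Let $\mathcal G_\theta$ be the class obtained by replacing $\theta$ in (2) with $\theta\gamma(u)(1+|y|^p)$. By [1, Theorem 1], one output feedback controller, independent of $\theta$, keeps all signals bounded and ensures $x(t)\to0$ for every plant in these classes and every initial state.

We say that a controller achieves $(P,\alpha)$ *locally* if (3) holds on $\mathcal G_\theta$ whenever $\|x(0)\|\le\delta(\theta)$, for some positive function $\delta$.

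**Corollary 1.** Let $n\ge4$ and $1\le\alpha\le\infty$. Some controller globally regulates every plant in $\bigcup_\theta\mathcal G_\theta$ and achieves $(P,\alpha)$ locally with $\ln P\le(1+o(1))\Phi_\alpha$. Every controller that achieves $(P,\alpha)$ locally obeys both conclusions of Theorem 3(ii).

*Proof.* Run the controller of Theorem 3 until $\max\{|y|,|u|\}\ge1$ for the first time. From that moment, use the controller of [1].

Before the handover, the trajectory also solves the plant obtained by clipping each $f_i$ to the bound (2) with rate $\theta'=2\theta\max_{|u|\le1}\gamma(u)$. If the handover occurs, regulation follows from [1]. Otherwise it follows from (8). For small $x(0)$, (8) excludes the handover. Since $\Phi_\alpha(\theta')\sim\Phi_\alpha(\theta)$, the first claim follows.

For the second claim, note that $\mathcal F_\theta\subset\mathcal G_\theta$. For fixed $\theta$, the proof of Theorem 2 uses finitely many rates, and initial states of norm at most $R_N$. As $R_N$ is proportional to the free parameter $\delta$ of that theorem, local estimates suffice. ∎

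### B. Systems of Order Two and Three

For $n\le3$, the only unmeasured state that can enter the bound (2) is $x_n$. The controller can undo its own effect on this state, which prevents the repeated storage used in Theorem 2.

**Theorem 4.** Consider system (1) under Assumption 1, with $n\in\{2,3\}$. For each $\eta>0$, there are a constant $C_\eta$ and a controller, independent of $\theta$, such that $x(t)\to0$ and
$$
\|x(t)\|+|u(t)|\le C_\eta\,\theta^{2n-3+\eta}\|x(0)\|.
$$
Conversely, if a controller achieves $(P,\infty)$, then $P(\theta)\ge\theta/2$ for $n=2$, and $P(\theta)\ge\theta^3/(12P(1))$ for $n=3$.

*Proof.* *Step 1: Design.* Let $L,H\ge2$ be constants to be chosen. Put $r_m=L^{m-1}$ and $s_0=\beta_0=0$. Stage $m$ starts at $s_{m-1}$ and has three phases.

1. For $r_m$ time units, apply the constant input $-r_m^{-1}\int_0^{s_{m-1}}u\,ds$. This restores $x_n=x_n(0)$.
2. For $2r_m$ time units, apply $u=0$. At $t_m=s_{m-1}+3r_m$, compute
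$$
\begin{gathered}
D_m=y(t_m)-2y(t_m-r_m)+y(t_m-2r_m),\\
E_m=|y(0)|+|y(1)|+|D_m|/r_m,\qquad \beta_m=H(\beta_{m-1}+E_m).
\end{gathered}
$$
3. Reset $\hat x=0$. Apply (4) with $r=r_m$ until the first $s_m\ge t_m$ at which (7) holds with $\omega_m=r_m^{n-1}\beta_m$.

If $x(0)=0$, all signals vanish. Assume therefore that $x(0)\ne0$.

*Step 2: Upper bound.* For $n=2$, we have $D_m=0$ and $y(1)=x_1(0)+x_2(0)$. For $n=3$,
$$
|D_m-r_m^2x_3(0)|\le2r_m\theta|x_3(0)|,\qquad |y(1)-y(0)-x_2(0)|\le(\theta+\tfrac12)|x_3(0)|.
$$
In both cases,
$$
E_m\le C(\theta+r_m)^{n-2}\|x(0)\|,\qquad\text{and}\qquad \|x(0)\|\le3E_m\ \text{ if }\theta\le r_m/4. \tag{26}
$$
Phase 3 of stage $m$ contributes at most $\beta_m/\lambda$ to $U$, and so does phase 1 of stage $m+1$. Since $\beta_m\ge2\beta_{m-1}$, we get $U(t_m)\le4\beta_{m-1}/\lambda$. Up to $t_m$, phases 1 and 2 occupy at most $6r_m$ time units. Outside them, $|y|\le r_m^{n-1}\beta_{m-1}$.

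Let $N$ be the least index with $r_N\ge\theta/\epsilon$. If stage $N$ is reached, Lemma 2(iii) and (26) give
$$
\|z(t_N)\|\le Cr_N^{n-1}(\beta_{N-1}+E_N)=C\omega_N/H,
$$
where $\omega_N>0$ and $C$ is independent of $L$ and $H$. Fix $H\ge\max\{2,2CK\}$. By Lemma 2(ii), stage $N$ then never ends.

Let $\bar\beta$ be the last value of $\beta_m$. Since $r_N\le L\theta/\epsilon$, (26) yields
$$
\bar\beta\le2H^N\max_mE_m\le C_L\,\theta^{\,n-2+\ln H/\ln L}\|x(0)\|,
$$
with $C_L$ independent of $\theta$. Lemma 2(iii) with $r=r_N$ gives $\|x(t)\|\le Cr_N^{n-1}(\|x(0)\|+\bar\beta)$ for all $t$, and also $|u|\le\bar\beta/\lambda$. Choosing $L$ with $\ln H/\ln L\le\eta$ proves the estimate. In the last stage $y$ and $u$ decay exponentially, so $x\to0$ by Lemma 2(i).

*Step 3: Lower bound.* For $n=2$, apply Lemma 3. For $n=3$, let $\bar x$ be a closed-loop solution for $f=0$ with $\bar x(0)=(0,\theta,1)$. Put $T=3P(1)$ and $\kappa=\theta/(2T)$.

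If $\bar x_3>-\kappa$ on $[0,T]$, then $\bar x_2\ge\theta/2$ there. This gives $y(T)\ge\frac32\theta P(1)>P(1)\|\bar x(0)\|$, a contradiction. Hence $\bar x_3$ first reaches $-\kappa$ at some $t_*\le T$, and $\bar x_2(t_*)\ge0$.

Now take $f_1=-g(t)x_3$ and $f_2=g(t)u$. Here $g=-\theta$ on $[0,t_*)$, $g=t-t_*$ on $[t_*,t_*+\theta)$, and $g=0$ afterward. On $[0,t_*]$,
$$
x=(\bar x_1,\ \bar x_2-\theta\bar x_3,\ \bar x_3)
$$
is a closed-loop solution with $x(0)=e_3$ and $x_2(t_*)\ge\theta\kappa$. On the next interval, $\dot y=x_2-gx_3$ is constant and equals $x_2(t_*)$, whatever the input. So $y$ increases by at least $\theta^2\kappa$, and $P(\theta)\ge\theta^2\kappa/2=\theta^3/(12P(1))$. ∎

### C. Disturbance Tolerance

By [1, Theorem 2], regulation remains possible under bounded square-integrable disturbances. With a known rate, the Lyapunov function behind Lemma 2(ii) also bounds the state linearly in the disturbance norm. With an unknown rate, such a bound fails even when the actual plant is a pure chain of integrators.

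**Theorem 5.** Let $n\ge3$ and $1<q\le\infty$. Suppose that a controller keeps $x$ bounded for every plant in $\bigcup_\theta\mathcal F_\theta$ and every initial state. Apply it to
$$
\dot x_i=x_{i+1}\ \ (i<n),\qquad \dot x_n=u+\varpi(t),\qquad y=x_1,\qquad x(0)=0, \tag{27}
$$
and assume that solutions exist and extend as in Section II. Then there are no constants $\Gamma_0,\Gamma_1\ge0$ such that
$$
\sup_{t\ge0}|x_n(t)|\le\Gamma_0+\Gamma_1\|\varpi\|_{L^q}
$$
for all solutions and all bounded, piecewise continuous, compactly supported $\varpi$.

*Proof.* Suppose such constants exist. Choose $\theta\ge1$ with $\Gamma_1\theta^{1/q-1}\le1/4$, and choose $D>4\Gamma_0$. Let $\varpi(t)=(D/\theta)e^{t/\theta}$. Extending solutions for successively longer truncations of $\varpi$ gives a closed-loop solution $\bar x$ of (27) on $[0,\infty)$. Truncation at $t$ and causality give
$$
|\bar x_n(t)|\le\Gamma_0+\Gamma_1D\theta^{1/q-1}e^{t/\theta}\le\tfrac12De^{t/\theta}.
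$$
Define
$$
x_n=\bar x_n-De^{t/\theta},\qquad x_{n-1}=\bar x_{n-1}-\theta\bar x_n,\qquad x_i=\bar x_i\ \ (i\le n-2).
$$
Then $|x_n|\ge\frac12De^{t/\theta}\ge|\bar x_n|$. The continuous function $d=\theta\bar x_n/x_n$ therefore satisfies $|d|\le\theta$, and
$$
\dot x_n=u,\qquad \dot x_{n-1}=x_n-\theta u,\qquad \dot x_{n-2}=x_{n-1}+d(t)x_n .
$$
Thus $x$ solves a disturbance-free plant in $\mathcal F_\theta$, with the same input and output as $\bar x$. It is an unbounded closed-loop solution, a contradiction. ∎

## V. Examples and Comparisons

**Example 1.** Consider the fourth-order family
$$
\dot x_1=x_2+d(t)x_3,\qquad \dot x_2=x_3,\qquad \dot x_3=x_4+d_0|u|,\qquad \dot x_4=u,
$$
with $|d(t)|\le\theta$ and $0\le d_0\le\theta$. It contains every plant used in the proof of Theorem 2 for $n=4$. So one unknown constant and one time-varying coefficient already force the full price.

If a decay rate of order $\theta^{-2}$ is required, the schedule (22) is $\rho_{j+1}=\rho_j^2$. The least overshoot, in the sense of Theorem 3, is then $\theta^{(2+o(1))\log_2\ln\theta}$. With a known rate it is of order $\theta^3$.

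**Example 2.** The resonant circuit of [1, Example 2] reduces to (1) with $n=3$, $f_1=2\theta_Rx_3$, and $f_2=0$. Theorem 4 regulates it with overshoot $O(\theta_R^{3+\eta})$ for large unknown $\theta_R$. The same guarantee holds for a time-varying resistance bounded by $\theta_R$. The cubic lower bound concerns the whole class $\mathcal F_\theta$ and is not asserted for this particular circuit.

Table I collects the results. Its last three rows are sharp in the sense of Theorem 3.

**Table I. Least overshoot on $\mathcal F_\theta$ under output feedback as $\theta\to\infty$, with $k=\lfloor n/2\rfloor$.**

| Growth rate | Order | Required decay rate | Least overshoot |
|---|---|---|---|
| Known | $n\ge2$ | None, or order $\theta^{-1}$ | Order $\theta^{n-1}$ |
| Unknown | $n=2$ | None | Infimal exponent $1$ |
| Unknown | $n=3$ | None | Infimal exponent $3$ |
| Unknown | $n\ge4$ | None | $\theta^{(k+o(1))\ln\ln\theta/\ln\ln\ln\theta}$ |
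| Unknown | $n\ge4$ | Order $\theta^{-\alpha}$, $\alpha>1$ | $\theta^{(k+o(1))\ln\ln\theta/\ln\alpha}$ |
| Unknown | $n\ge4$ | Order $\theta^{-1}$ | $\theta^{(k/4+o(1))\ln\theta/\ln\ln\theta}$ |

## VI. Conclusion

For feedforward systems with time-varying uncertainties of linear growth, the cost of an unknown rate under deterministic output feedback depends sharply on the order. The infimal overshoot exponent is unchanged for order two and rises from two to three for order three. From order four onward, no polynomial bound is possible, and an LBS gain with scheduled pauses attains the best leading term of the logarithm of the overshoot, with or without a prescribed decay rate of order $\theta^{-\alpha}$.

These results are asymptotic in $\theta$ and do not identify the best tuning at moderate rates. Whether the superpolynomial price persists for time-invariant uncertainties, or for randomized controllers, remains open.
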